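# A Sharp Representer Theorem for Non-negative Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive semi-definite kernel models describe a non-negative function as a sum of squares of linear models. The representer theorem of Marteau-Ferey, Bach and Rudi reduces learning from $n$ points to a sum of $n$ squares. With the trace penalty, general results on semidefinite programs lower this number to $\rho(n)=\lfloor(\sqrt{8n+1}-1)/2\rfloor$. In this paper we determine how many squares are really needed. For the Sobolev kernel of integer order $m$ on the line, $m$ squares suffice for every loss and every sample size, and the exact worst-case number is $\min(m,\rho(n))$. For non-negative kernels and non-increasing losses, one square suffices in any dimension. In contrast, exactly $\rho(n)$ squares are needed for the Gaussian kernel, for every Sobolev kernel of non-integer order greater than one on the line, and for every Matérn kernel smoother than the Abel kernel in dimension at least two. The lower bounds hold for least squares. We also treat the remaining Matérn kernels, so that the order of growth is known for the whole family.

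## 1 Introduction

Kernel methods are practical because of the representer theorem: fitting a linear model to $n$ points requires $n$ coefficients, whatever the dimension of the feature space. Marteau-Ferey, Bach and Rudi [1] obtained a counterpart for non-negative functions. Their model has since been used for global optimization [2], prediction bands [3, 4] and matrix-valued learning [5].

The solution in [1] is described by an $n\times n$ positive semi-definite matrix. If this matrix has rank $r$, the learned function is a sum of $r$ squares of kernel expansions, and $nr$ coefficients describe it. The rank therefore measures the price of non-negativity relative to a linear model. The trace penalty is meant to make it small, but the theorem of [1] does not say how small.

Our contributions are the following.

- We strengthen the representer theorem for the trace penalty, with bounds on the number of squares that do not depend on $n$. They hold for arbitrary losses with semiseparable kernels, and for monotone losses with arbitrary non-negative kernels (Theorem 1).
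- We compute the exact worst-case number of squares for the Gaussian kernel in every dimension, for all Matérn kernels on the line, and for all Matérn kernels with $\nu\ge1/2$ in higher dimension (for $n\ge6$ if $\nu=1/2$). For $\nu<1/2$ in higher dimension we obtain it up to a constant factor (Theorem 2). This is the main result.
- For semiseparable kernels we extend the bound to integral constraints, and we show that one additional square removes all spurious local minima (Section 5).

## 2 Background

Let $k$ be a kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. We write $g^\top h$ for the inner product of $\mathcal H$. The model of [1] is
$$f_A(x)=\phi(x)^\top A\phi(x),\qquad A\succeq0 .$$
If $A=\sum_jg_jg_j^\top$, then $f_A=\sum_jg_j^2$ and $\operatorname{Tr}A=\sum_j\|g_j\|^2$. Given $x_1,\dots,x_n\in\mathcal X$, the learning problem is
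$$\min_{A\succeq0}\ L(f_A(x_1),\dots,f_A(x_n))+\lambda_1\operatorname{Tr}A+\lambda_2\|A\|_F^2. \tag{1}$$
Throughout, $L:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous and bounded below, and $\lambda_1,\lambda_2\ge0$ are not both zero.

**Representer theorem** ([1, Theorem 1]). *Problem (1) has a solution $A_*=\sum_{i,l}\mathbf B_{il}\phi(x_i)\phi(x_l)^\top$ with $\mathbf B\in\mathbb R^{n\times n}$, $\mathbf B\succeq0$. The solution is unique when $L$ is convex and $\lambda_2>0$.*

We consider three families of kernels. Bandwidths are fixed, since changing them only rescales the inputs.

- The *Gaussian kernel* on $\mathbb R^d$ is $e^{-|x-x'|^2/2}$.
- The *Matérn kernel* with parameter $\nu>0$ is $\kappa(|x-x'|)$, where $\kappa(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu\mathcal K_\nu(x)$ and $\mathcal K_\nu$ is the modified Bessel function. Its space is the Sobolev space of order $s=\nu+d/2$, with squared norm proportional to $\|(1-\Delta)^{s/2}g\|_{L^2}^2$ [6]. The value $\nu=1/2$ gives the *Abel kernel* $e^{-|x-x'|}$.
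- A kernel on $\mathcal X\subseteq\mathbb R$ is *semiseparable of order $m$* if $k(x,x')=u(x)^\top v(x')$ for all $x\le x'$, for some $u,v:\mathcal X\to\mathbb R^m$. The Matérn kernel on $\mathbb R$ with $\nu=m-1/2$ has this property, because $e^x\kappa(x)$ is then a polynomial of degree $m-1$.

### 2.1 Existing bounds on the size of the representation

**Later representer theorems.** The theorem above has been extended to matrix-valued functions [5, 7] and to problems with several unknown functions [4]. These extensions enlarge the class of problems and keep a full matrix of coefficients.

**The Barvinok–Pataki bound.** A solvable semidefinite program with $n$ equality constraints has a solution of rank at most
$$\rho(n)=\max\{r: r(r+1)/2\le n\}\approx\sqrt{2n}$$
[8, 9]. Boyer et al. [10] interpret this as a representer theorem. It applies to (1) when $\lambda_2=0$, and to our knowledge it is the best bound on record for this problem. Its sharpness for general programs does not decide the question for a given kernel. Indeed, a kernel matrix on $\mathbb R^d$ depends on only $nd$ parameters, and for some kernels the rank can always be taken to be one.

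**Structured semidefinite programs.** Bounds independent of $n$ are known for data of small tree-width and for sparse plus low-rank data; see Tang and Toh [11] and the references there. Wu [12] obtains dimension-free guarantees for low-rank factorizations in terms of the rank-width of the cost matrix. Our bound for semiseparable kernels is in the same spirit. These works concern classes of matrices, and do not identify the worst case for a fixed kernel.

## 3 A Representer Theorem with Few Squares

We first note that no improvement is possible in the presence of a Frobenius term (proof in Appendix B.1).

**Proposition 1 (Full rank when $\lambda_2>0$).** *Let $\lambda_2>0$ and assume that the kernel matrix of $x_1,\dots,x_n$ is invertible. There is $y\in\mathbb R^n$ such that, for $L(z)=\frac12|z-y|^2$, the unique solution of (1) has rank $n$.*

From now on we take $\lambda_2=0$ and $\lambda_1=\lambda>0$.

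**Theorem 1 (Representer theorem with few squares).** *Problem (1) has a solution $A_*=\sum_{j=1}^rg_jg_j^\top$ with $g_j=\sum_i\mathbf C_{ij}\phi(x_i)$, that is,*
$$f_{A_*}(x)=\sum_{j=1}^r\Big(\sum_{i=1}^n\mathbf C_{ij}\,k(x,x_i)\Big)^2,$$
*where one can take:*

*(a) $r=\rho(n)$ for any kernel;*

*(b) $r=m$ if $k$ is semiseparable of order $m$;*

*(c) $r=1$ if $k$ is a Matérn kernel on $\mathbb R$ with $\nu\le1/2$;*

*(d) $r=1$, with non-negative coefficients, if $k\ge0$ and $L$ is non-increasing in each coordinate.*

The proof is in Appendix B.2. No convexity of $L$ is needed. Part (a) is the Barvinok–Pataki bound, and part (c) is an application of the Hoffmann-Ostenhof inequality [13]. We include both because they enter the classification below. Part (d) is related to the exactness of semidefinite relaxations under sign conditions [14], [15, Remark 2].

**Example 1 (Prediction bands).** Liang [3] builds a band around a given predictor by minimizing $\operatorname{Tr}A$ subject to $f_A(x_i)\ge e_i^2$, where the $e_i$ are the residuals. For any non-negative kernel, the proof of (d) shows that this semidefinite program is solved by $A=gg^\top$, where $g$ solves the quadratic program $\min\{\|g\|^2: g(x_i)\ge|e_i|\text{ for all }i\}$.

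## 4 Optimality of the Representation

Let $r_k(n)$ be the smallest integer $r$ such that (1) has a solution of rank at most $r$ for all points $x_1,\dots,x_n$, all losses $L$ and all $\lambda>0$. This is the number of squares in the best possible representer theorem for $k$.

**Theorem 2 (The worst-case number of squares).** *For the Gaussian and Matérn kernels on $\mathbb R^d$, the number $r_k(n)$ is as follows.*

| | Kernel | Dimension | $r_k(n)$ |
|---|---|---|---|
| (i) | Gaussian | $d\ge1$ | $\rho(n)$ |
| (ii) | Matérn, $\nu\le1/2$ | $d=1$ | $1$ |
| (iii) | Matérn, $\nu=m-1/2$, $m\ge2$ an integer | $d=1$ | $\min(m,\rho(n))$ |
| (iv) | Matérn, any other $\nu>1/2$ | $d=1$ | $\rho(n)$ |
| (v) | Matérn, $\nu>1/2$ | $d\ge2$ | $\rho(n)$ |
| (vi) | Abel, $\nu=1/2$ | $d\ge2$ | $\rho(n)$ for $n\ge6$ |
| (vii) | Matérn, $\nu<1/2$ | $d\ge2$ | between $c_\nu\sqrt n$ and $\rho(n)$, with $c_\nu>0$ |

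*Each lower bound is attained by a least-squares problem with a unique solution.*

The proof is in Appendices B.3 to B.7. Within these families, the number of squares is bounded exactly in the cases covered by Theorem 1(b) and (c). The dependence on smoothness is discontinuous. On the line, the Sobolev kernel of order $2$ needs two squares, whereas those of orders $1.99$ and $2.01$ need about $\sqrt{2n}$.

For the lower bounds we select $r$ data points and use further points, with suitable dual weights, to cancel the $\binom r2$ interactions between them. Reaching $\rho(n)$ requires cancelling each interaction with a single point, while keeping the dual operator positive.

**Remark 1 (Scope of the lower bounds).** In cases (i) and (iii)–(vi), the examples of rank $r$ with $n=r(r+1)/2$ persist on an open set of data with positive labels (Appendix B.3). Their points are widely spread relative to the bandwidth. We make no claim about typical samples or approximate minimizers, and we do not determine the constant in case (vii).

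## 5 Extensions: Integral Constraints and Local Minima

**Constraints on the whole function.** Density estimation involves $\int f_A$, which is not determined by finitely many values of $f_A$. The next result covers such problems (proof in Appendix B.8).

**Theorem 3 (Reduction without changing the function).** *Let $k$ be continuous and semiseparable of order $m$ on an interval. For every trace-class $A\succeq0$ there are $g_1,\dots,g_m\in\mathcal H$ with*
$$f_A=g_1^2+\dots+g_m^2\ \text{ everywhere},\qquad \|g_1\|^2+\dots+\|g_m\|^2\le\operatorname{Tr}A .$$
*For the Matérn kernel on $\mathbb R$ with $\nu=m-1/2$, the number $m$ cannot be lowered.*

Thus any trace-penalized problem whose loss and constraints depend on $A$ only through the function $f_A$ can be restricted to $m$ squares.

**Optimizing over the squares.** The objective is not convex in the coefficients $\mathbf C$. The classical rank-deficiency argument for low-rank factorizations [16, 17] nevertheless applies, for all data (proof in Appendix B.9).

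**Proposition 2 (No spurious local minima).** *Let $k$ be semiseparable of order $m$, and let $L$ be convex and differentiable. Write $A=\sum_{j=1}^{m+1}g_jg_j^\top$ with $g_j\in\operatorname{span}\{\phi(x_i)\}$. Every local minimizer of the objective of (1) with respect to $(g_1,\dots,g_{m+1})$ gives a global solution.*

For sorted points, multiplication by the kernel matrix reduces to cumulative sums. The objective and its gradient in $\mathbf C$ therefore cost $O(nm^2)$ operations, plus one evaluation of $L$ and $\nabla L$.

## A Notation and basic identities

Let $\mathcal H_n=\operatorname{span}\{\phi(x_i)\}$, with orthogonal projection $\Pi$. For a finite family of points $Q$, let $\Phi_Qc=\sum_qc_q\phi(q)$ and $K_Q=\Phi_Q^*\Phi_Q=k(Q,Q)$. To a *weight* $t\in\mathbb R^Q$ we associate $D_t=\operatorname{Diag}(t)$ and
$$S_t=I-\Phi_QD_t\Phi_Q^* .$$
Weights are extended by zero when we add them. The null spaces of $S_t$, $I-K_QD_t$ and $I-D_tK_Q$ have the same dimension.

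We call $t$ *admissible* if $S_t\succ0$. Admissible weights form an open convex set that contains all $t\le0$. For admissible $t$, put $k_t(x,x')=\phi(x)^\top S_t^{-1}\phi(x')$. The following identities are familiar from the theory of point interactions [18]. Woodbury's formula and the resolvent identity give
$$k_t(x,x')=k(x,x')+k(x,Q)\,T(t)\,k(Q,x'),\qquad T(t)=(I-D_tK_Q)^{-1}D_t, \tag{2}$$
$$k_{t+u}(x,x')=k_t(x,x')+\sum_qk_{t+u}(x,q)\,u_q\,k_t(q,x'). \tag{3}$$
In particular, $\partial k_t(x,x')/\partial t_q=k_t(x,q)k_t(q,x')$.

If $\sigma>-1/k_t(q,q)$, adding $\sigma/(1+\sigma k_t(q,q))$ to $t_q$ produces an admissible weight. By the Sherman–Morrison formula its kernel is
$$k_t(x,x')+\sigma\,k_t(x,q)k_t(q,x'). \tag{4}$$

For the Matérn kernel we set $\beta=\nu-1/2$. The integral formula [19] for $\mathcal K_\nu$ gives, with a constant $C_\nu>0$,
$$\kappa(x)=C_\nu e^{-x}\,\mathbb E(x+Z)^\beta,\qquad\text{so that}\quad\kappa(x)\sim C_\nu x^\beta e^{-x}\quad(x\to\infty). \tag{5}$$
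Here $2Z$ has the standard Gamma distribution of shape $\beta+1$.

## B Proofs and further discussion

### B.1 Proof of Proposition 1

For large $\eta$, the operator $A_0=(\eta\sum_i\phi(x_i)\phi(x_i)^\top-\lambda_1\Pi)/(2\lambda_2)$ is positive definite on $\mathcal H_n$. Let $y_i=f_{A_0}(x_i)+\eta$. Restricted to operators on $\mathcal H_n$, the objective is convex, and its gradient at $A_0$ is
$$-\eta\sum_i\phi(x_i)\phi(x_i)^\top+\lambda_1\Pi+2\lambda_2A_0=0 .$$
By the representer theorem of [1], $A_0$ is the unique solution. ∎

### B.2 Proof of Theorem 1

By [1], there is a solution $A_0$ supported on $\mathcal H_n$. Let $z_i=f_{A_0}(x_i)$. For (a)–(c) it is enough to find $A\succeq0$ on $\mathcal H_n$ with the same values, no larger trace, and the stated rank. The constructions below do not use the optimality of $A_0$.

**(a)** We recall the argument of [8, 9]. Among the operators of least trace with values $z$, choose $A$ of least rank $r$. If $r(r+1)/2>n$, there is a symmetric $C\ne0$, supported on the range of $A$, with $f_C(x_i)=0$ for all $i$. Since $A\pm\varepsilon C\succeq0$ for small $\varepsilon$, we have $\operatorname{Tr}C=0$. Hence $C$ has a negative eigenvalue. The last positive semi-definite operator on the ray $A+\mathbb R_+C$ then has smaller rank, a contradiction.

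**(b)** We first show that
$$\dim\ker S_\alpha\le m\quad\text{for every }\alpha\in\mathbb R^n. \tag{6}$$
Sort the points. The kernel matrix is $K=U+N$, where $U_{il}=u(x_i)^\top v(x_l)$ has rank at most $m$ and $N$ is strictly lower triangular. So $I-KD_\alpha$ differs from the invertible matrix $I-ND_\alpha$ by a matrix of rank at most $m$. This proves (6).

For $\varepsilon>0$, let $A_\varepsilon$ minimize the trace among the operators $A\succeq0$ on $\mathcal H_n$ with the same values as $A_0+\varepsilon\Pi$. This program is strictly feasible. Hence there is a Lagrange multiplier $\alpha$ with $S_\alpha A_\varepsilon=0$, and $\operatorname{rank}A_\varepsilon\le m$ by (6). Since $\operatorname{Tr}A_\varepsilon\le\operatorname{Tr}A_0+n\varepsilon$, we may take for $A$ any limit point as $\varepsilon\to0$.

**(c)** The case $\nu=1/2$ follows from (b). Otherwise $s=\nu+1/2<1$. By scaling, $\xi^s$ is a positive constant times $\int_0^\infty(1-e^{-\tau\xi})\tau^{-1-s}d\tau$. Therefore, for some $c>0$,
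$$\|g\|^2=c\int_0^\infty\Big(\|g\|_{L^2}^2-e^{-\tau}\langle g,e^{\tau\Delta}g\rangle_{L^2}\Big)\frac{d\tau}{\tau^{1+s}},$$
and $g\in L^2$ belongs to $\mathcal H$ exactly when the integral is finite.

Write $A_0=\sum_jg_jg_j^\top$ and $h=(\sum_jg_j^2)^{1/2}$. We have $\|h\|_{L^2}^2=\sum_j\|g_j\|_{L^2}^2$ and $h(x)h(x')\ge\sum_jg_j(x)g_j(x')$. The heat kernel is positive, so $\|h\|^2\le\sum_j\|g_j\|^2$. Take $A=(\Pi h)(\Pi h)^\top$.

**(d)** Let $g$ minimize $\|g\|^2$ subject to $g(x_i)\ge\sqrt{z_i}$ for all $i$. A large multiple of $\sum_i\phi(x_i)$ is feasible, because $k\ge0$ and $z_i=0$ whenever $k(x_i,x_i)=0$. The optimality conditions give $g=\sum_ic_i\phi(x_i)$ with $c\ge0$ and $\|g\|^2=\sum_ic_i\sqrt{z_i}$.

Write $A_0=\sum_jg_jg_j^\top$, and choose unit vectors $e_i$ with $\sum_je_{ij}g_j(x_i)=\sqrt{z_i}$. By the Cauchy–Schwarz inequality,
$$\|g\|^2=\sum_jg_j^\top\sum_ic_ie_{ij}\phi(x_i)\le(\operatorname{Tr}A_0)^{1/2}\Big(\sum_{i,l}c_ic_l\,e_i^\top e_l\,k(x_i,x_l)\Big)^{1/2}\le(\operatorname{Tr}A_0)^{1/2}\|g\|.$$
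So replacing $A_0$ by $gg^\top$ increases neither the trace nor the loss. ∎

### B.3 A certificate for large rank

**Definition 1.** An *$r$-screen* consists of disjoint finite sets $P,Q$ with $|P|=r$, and an admissible weight $t\in\mathbb R^Q$, such that the functions $g_p=k_t(p,\cdot)$, $p\in P$, satisfy:

- (S1) $g_p(p')=0$ for distinct $p,p'\in P$;
- (S2) the $\binom r2$ products $g_pg_{p'}$, $p\ne p'$, are linearly independent as functions on $Q$.

The screen is *tight* if $|Q|=\binom r2$. It then has $r(r+1)/2$ points.

By (3), these conditions say that the map $t\mapsto(k_t(p,p'))_{\{p,p'\}}$, indexed by pairs of distinct points of $P$, vanishes at $t$ and has a surjective derivative there. The definition depends only on the kernel matrix of $P\cup Q$. A screen on a line or in a plane therefore remains a screen in higher dimension.

**Lemma 1.** *Given an $r$-screen, let $\alpha=t$ on $Q$ and $\alpha_p=1/g_p(p)$ on $P$. Then $S_\alpha\succeq0$, and its null space is $\mathcal N=\operatorname{span}\{g_p\}$, of dimension $r$. For every $n\ge|P|+|Q|$, some least-squares problem (1) on $n$ points has a unique solution, and this solution has rank $r$.*

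**Proof.** By (S1), the vectors $e_p=\alpha_p^{1/2}S_t^{-1/2}\phi(p)$ are orthonormal. The identity
$$S_\alpha=S_t^{1/2}\Big(I-\sum_pe_pe_p^\top\Big)S_t^{1/2}$$
proves the first claim.

Complete $P\cup Q$ to $n$ points, with $\alpha=0$ on the new ones. Let $z(A)=(f_A(x_i))_i$, $A_0=\sum_pg_pg_p^\top$ and $y=z(A_0)+\lambda\alpha$. Then
$$\tfrac12|z(A)-y|^2+\lambda\operatorname{Tr}A=\tfrac12|z(A)-z(A_0)|^2+\lambda\operatorname{Tr}(S_\alpha A)+\text{const}.$$
The two variable terms on the right are non-negative and vanish at $A_0$. So every solution has the form $\sum_{p,p'}C_{pp'}g_pg_{p'}^\top$ and satisfies $z(A)=z(A_0)$. The values on $P$ force $C_{pp}=1$, by (S1). The values on $Q$ then force $C_{pp'}=0$ for $p\ne p'$, by (S2). ∎

The same proof works with any positive definite $C$ in place of the identity. For a tight screen and $n=r(r+1)/2$, the map from symmetric matrices $C$ to values is a linear bijection. Moreover $\sum_pg_p^2>0$ on $P\cup Q$, so a large multiple of the identity gives positive labels. If the points move slightly, the implicit function theorem provides a nearby screen, and nearby labels still correspond to some $C\succ0$. This proves the first assertion of Remark 1.

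### B.4 Enlarging a tight screen

In this section $k(x,x)=1$. We use a parameter $R\to\infty$ and a scale $\mu(R)\to\infty$. A quantity is *moderate* if it is $O(\mu^C)$ for some $C$, and *negligible* if it is $O(\mu^{-C})$ for every $C$.

**Lemma 2.** *Let $(P,Q,t^0)$ be a tight $r$-screen, let $X=P\cup Q$, and let $w_1,\dots,w_r$ be a basis of $\mathcal N$. Suppose that distinct points $q_1,\dots,q_r,p_*\notin X$ and positive numbers $a_1,\dots,a_r,\zeta$, all depending on $R$, satisfy the following.*

- *(H1) The $a_j$ are negligible. For $x\in X$, the numbers $k(x,q_j)/a_j$ and $k(x,p_*)/\zeta$ are moderate. So is the matrix $M_{jl}=k(q_j,q_l)\,a_j/a_l$.*
- *(H2) The matrix $W_{ij}=w_i(q_j)/a_j$ has a moderate inverse.*
- *(H3) With*
$$c=-W^{-1}\big(w_i(p_*)/\zeta\big)_i,\qquad\psi_j=a_jk(q_j,p_*)/\zeta+(Mc)_j,$$
*the numbers $1/\psi_j$ are moderate and $c_j/\psi_j\to0$.*

*Then, for large $R$, the sets $P\cup\{p_*\}$ and $Q\cup\{q_1,\dots,q_r\}$ carry a tight $(r+1)$-screen.*

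**Proof.** The hypotheses do not depend on the basis, so we use $w_p=k_{t^0}(p,\cdot)$, $p\in P$. Let $Y=\{q_1,\dots,q_r\}$ and $\varepsilon=\max_ja_j$. Let $\mathcal B\subset\mathbb R^Q$ be the closed ball of radius $\varepsilon$ around $t^0$. All estimates are uniform in $t\in\mathcal B$.

**Step 1. The new weights.** Define $W(t),M(t),c(t),\psi(t)$ by the formulas above, with $k_t$ in place of $k$ and $k_t(p,\cdot)$ in place of $w_p$. The matrix $T(t)$ in (2) is smooth near $t^0$. By (H1):

- $W(t)-W$ and $(k_t-k_{t^0})(p,p_*)/\zeta$ are $\varepsilon$ times moderate quantities;
- $M_{jl}(t)-M_{jl}$ and $a_j(k_t-k)(q_j,p_*)/\zeta$ are $a_j^2$ times moderate quantities.

Hence $W(t)^{-1}$ is moderate, and $c(t)-c$ and $\psi(t)-\psi$ are negligible. By (H3), $1/\psi_j(t)$ is moderate and
$$u_j(t):=c_j(t)/\psi_j(t)\to0 .$$
Place the weight $u_j(t)$ at $q_j$. Since $\|S_{t+u(t)}-S_{t^0}\|\to0$, the weight $t+u(t)$ is admissible for large $R$. Denote its kernel by $k'$, and put $g'_p=k'(p,\cdot)$.

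**Step 2. Condition (S1) for the new point.** Let
$$h=k_t(p_*,\cdot)+\sum_l\frac{\zeta c_l(t)}{a_l}\,k_t(q_l,\cdot).$$
The definition of $c(t)$ gives $h=0$ on $P$. The definition of $\psi(t)$ gives $h(q_j)=\zeta\psi_j(t)/a_j$. Therefore
$$S_{t+u(t)}h=\phi(p_*)+\sum_j\Big(\frac{\zeta c_j(t)}{a_j}-u_j(t)h(q_j)\Big)\phi(q_j)=\phi(p_*).$$
So $k'(p_*,\cdot)=h$, which vanishes on $P$.

**Step 3. Condition (S1) for the old points.** Let $W'_{pj}=g'_p(q_j)/a_j$. By (3),
$$W'\,(I-D_uM(t))=W(t).$$
The matrix $I-D_uM(t)$ is moderate. It is similar to $I-D_uk_t(Y,Y)$, so its determinant tends to $1$, and its inverse is moderate by Cramer's rule. Thus $W'$ and $W'^{-1}$ are moderate. Using (3) again, for $p,p'\in P$,
$$k'(p,p')-k_t(p,p')=\sum_ja_j^2\,W'_{pj}\,u_j(t)\,W_{p'j}(t)=o(\varepsilon).$$

Let $J$ be the derivative at $t^0$ of $t\mapsto(k_t(p,p'))_{\{p,p'\}}$. It is invertible because the screen is tight. The continuous map $\Theta(t)=(k'(p,p'))_{\{p,p'\}}$ satisfies $\Theta(t)=J(t-t^0)+o(\varepsilon)$. Hence $t\mapsto t-J^{-1}\Theta(t)$ maps $\mathcal B$ into itself. Brouwer's theorem gives $t\in\mathcal B$ with $\Theta(t)=0$, and we fix this $t$. When $r=1$ there is no equation to solve.

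**Step 4. Condition (S2).** Suppose that
$$\sum_{\{p,p'\}}C_{pp'}\,g'_pg'_{p'}+h\sum_pv_pg'_p=0\quad\text{on }Q\cup Y.$$
On $Q$ we have $g'_p\to w_p$, and $h/\zeta$ is moderate. By (S2) for the original screen, $|C|$ is at most $\zeta|v|$ times a moderate quantity. At $q_j$ the relation reads
$$\zeta\,\psi_j(t)\,(v^\top W')_j=-a_j^2\sum_{\{p,p'\}}C_{pp'}W'_{pj}W'_{p'j}.$$
So $\zeta|v|$ is at most $\varepsilon^2|C|$ times a moderate quantity. Since $\varepsilon$ is negligible, $C=0$ and $v=0$ for large $R$. ∎

### B.5 Screens on the line

A single point, with $Q=\emptyset$, is a tight $1$-screen. We enlarge it repeatedly. By (2), each element of $\mathcal N$ is a linear combination of the functions $k(\xi,\cdot)$, $\xi\in X$.

**Proposition 3.** *The Gaussian kernel on $\mathbb R$ has a tight $r$-screen for every $r$.*

**Proof.** We apply Lemma 2 with
$$\mu=e^R,\qquad p_*=R,\qquad q_j=R/2+j,\qquad a_j=e^{-R^2/8},\qquad\zeta=e^{-R^2/4}.$$
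Condition (H1) is immediate, and $k(x,p_*)/\zeta$ is even negligible for $x\in X$.

Gaussian elimination gives a basis of $\mathcal N$ in which $w_i$ is $k(\xi_i,\cdot)$ plus terms centered to the left of $\xi_i$, with distinct $\xi_i\in X$. Then
$$w_i(q_j)=(1+o(1))\;e^{\xi_iR/2-\xi_i^2/2}\cdot e^{j\xi_i}\cdot e^{-q_j^2/2}.$$
So $W=D_1(V+o(1))D_2$, where $V=(e^{j\xi_i})$ is an invertible Vandermonde matrix and the diagonal matrices $D_1,D_2$ have moderate inverses. This proves (H2).

It follows that $c$ is negligible, and that $\psi_j$ equals $e^{jR/2-j^2/2}$ up to a negligible term. This proves (H3). ∎

**Proposition 4.** *Let $\beta=\nu-1/2>0$. The Matérn kernel on $\mathbb R$ has a tight $r$-screen for every $r$ if $\beta$ is not an integer, and for every $r\le\beta+1$ if $\beta$ is an integer.*

**Proof.** Take a tight $r$-screen, with $r\le\beta$ in the integer case. We construct a tight $(r+1)$-screen.

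**Step 1. Behavior at infinity.** Let $w=\sum_{\xi\in X}v_\xi k(\xi,\cdot)$ be a non-zero element of $\mathcal N$. By (5) and Taylor's formula, as $x\to+\infty$ we have the asymptotic expansion
$$e^xw(x)\sim C_\nu\sum_{j\ge0}\binom\beta jm_j\,x^{\beta-j},\qquad m_j=\sum_\xi v_\xi e^\xi\,\mathbb E(Z-\xi)^j .$$
The polynomial $\xi\mapsto\mathbb E(Z-\xi)^j$ has degree exactly $j$, so some $m_j$ is non-zero. If $\beta$ is not an integer, no binomial coefficient vanishes, and the expansion has a non-zero term.

If $\beta$ is an integer, let $\xi$ be the largest point with $v_\xi\ne0$. Then $e^xw(x)$ is a polynomial on $[\xi,\infty)$. By Lemma 1, $S_\alpha w=0$, which gives $v_\xi=\alpha_\xi w(\xi)$. Thus $w(\xi)\ne0$, and the polynomial is not zero.

In both cases, Gaussian elimination gives a basis of $\mathcal N$ with
$$w_i(x)=(1+o(1))\,x^{\gamma_i}e^{-x},$$
where the exponents $\gamma_i$ are distinct.

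**Step 2. Choice of the positions.** Let $0<\theta_1<\dots<\theta_{r+1}$. All $r\times r$ minors of $(\theta_l^{\gamma_i})$ are generalized Vandermonde determinants, hence non-zero. So there is a unique $b\in\mathbb R^{r+1}$ with
$$b_{r+1}=1,\qquad\sum_lb_l\theta_l^{\gamma_i}=0\quad(1\le i\le r),$$
and all its entries are non-zero. We claim that $\theta$ can be chosen so that
$$\Psi_j(\theta):=\sum_{l>j}b_l(\theta_l-\theta_j)^\beta\ne0\qquad(1\le j\le r).$$
Each $\Psi_j$ is real analytic on a connected open set. It therefore suffices to show that none vanishes identically.

Suppose that $\beta$ is not an integer, and vary only $\theta_j$. By Cramer's rule the $b_l$ extend meromorphically to a neighborhood of $\theta_j=\theta_{j+1}$. The powers $(\theta_l-\theta_j)^\beta$ with $l>j+1$ are analytic there. If $\Psi_j\equiv0$, dividing by $b_{j+1}$ shows that $(\theta_{j+1}-\theta_j)^\beta$ is meromorphic at that point, which is false.

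Suppose that $\beta\ge r$ is an integer. Take $\theta_l=1+\eta l$ with $\eta\to0^+$. The Wronskian of the functions $x^{\gamma_i}$ at $x=1$ is non-zero. Their span thus has a basis of the form $(x-1)^i+O((x-1)^r)$, $0\le i<r$. Hence $b$ converges to the vector with last entry $1$ that annihilates polynomials of degree less than $r$ on $\{1,\dots,r+1\}$. This vector is the $r$-th forward difference. Applying it to $x\mapsto(x-j)_+^\beta$ gives
$$\eta^{-\beta}\Psi_j\to\frac{\beta!}{(\beta-r)!}\int_{[0,1]^r}(1+s_1+\dots+s_r-j)_+^{\beta-r}\,ds>0,$$
where $x_+^0=\mathbf 1_{x>0}$. Positivity holds because $j\le r$. This proves the claim.

**Step 3. Application of Lemma 2.** Fix such a $\theta$ and take
$$\mu=R,\qquad q_j=\theta_jR,\qquad p_*=\theta_{r+1}R,\qquad a_j=e^{-q_j},\qquad\zeta=e^{-p_*}.$$
Condition (H1) follows from (5). By Step 1,
$$W_{ij}=R^{\gamma_i}(\theta_j^{\gamma_i}+o(1)),\qquad w_i(p_*)/\zeta=R^{\gamma_i}(\theta_{r+1}^{\gamma_i}+o(1)).$$
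This gives (H2) and $c_j\to b_j$.

By (5), $M_{jl}\sim C_\nu R^\beta(\theta_l-\theta_j)^\beta$ for $l>j$. The same formula with $l=r+1$ holds for $a_jk(q_j,p_*)/\zeta$. For $l\le j$ we have $M_{jl}=O(1)$. Since $\beta>0$,
$$\psi_j=C_\nu R^\beta(\Psi_j(\theta)+o(1)),$$
which gives (H3). ∎

### B.6 Screens in the plane

**Proposition 5.** *The Matérn kernel on $\mathbb R^2$ has a tight $r$-screen for every $r$ if $\nu>1/2$, and for every $r\ge3$ if $\nu=1/2$. If $\nu<1/2$, it has for every $r$ an $r$-screen with $|Q|=N_\nu\binom r2$, where $N_\nu$ depends only on $\nu$.*

**Proof.** Assume $r\ge2$. We place one small cluster of points between each pair of points of $P$.

**Step 1. The cluster.** A *relay* consists of a finite set $Q_0\subset\mathbb R^2$, an admissible weight $t^0$ on it, a point $q_0\in Q_0$ and a unit vector $\omega$. Write
$$k_{t^0}(q_0,\cdot)=\sum_{q\in Q_0}c_qk(q,\cdot),\qquad F(\omega)=\sum_qc_qe^{\langle q,\omega\rangle},\qquad\chi=F(\omega)F(-\omega).$$
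By (4), changing the weight at $q_0$ realizes $T(t^0)+\sigma cc^\top$ as the matrix $T$ of an admissible weight, for any $\sigma>-1/k_{t^0}(q_0,q_0)$.

For $\nu\ge1/2$ we take $Q_0=\{0\}$ and $t^0=0$, so that $T(t^0)=0$ and $\chi=1$. For $\nu<1/2$ we take a relay with $\chi<0$, which exists by Lemma 3 in Appendix C, and we set $N_\nu=|Q_0|$.

**Step 2. The configuration.** Choose $p_1,\dots,p_r\in\mathbb R^2$ with no three collinear. For each pair $e=\{a,b\}$, $a<b$, choose $z_e$ in the open segment $(p_a,p_b)$. Choosing these points one at a time and avoiding finitely many positions, we ensure that:

- $z_e$ lies on none of the other segments;
- no $p_a$ is collinear with two of the points $z_e$.

Let $n_e$ be a unit normal to the segment, and set
$$P=\{Rp_1,\dots,Rp_r\},\qquad o_e=\begin{cases}Rz_e&\text{if }\nu\ge1/2,\\ Rz_e+R^{2/3}n_e&\text{if }\nu<1/2.\end{cases}$$
Let $Q_e$ be the image of $Q_0$ under a rigid motion that sends $0$ to $o_e$ and the direction $\omega$ to that of $p_b-p_a$. Let $Q=\bigcup_eQ_e$. Define
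$$\Lambda_e=\frac{k(Rp_a,o_e)\,k(o_e,Rp_b)}{k(Rp_a,Rp_b)}.$$
By (5), $\Lambda_e$ is of order $R^\beta$ if $\nu>1/2$, and equals $1$ if $\nu=1/2$. If $\nu<1/2$, then $-\log\Lambda_e$ is positive and of order $R^{1/3}$.

For complex parameters $s=(s_e)$ with $|s_e-1|<1$, put
$$\sigma_e=-\frac{s_e}{\chi\Lambda_e},\qquad T_e=T(t^0)+\sigma_ecc^\top .$$
In all three cases, uniformly in $s$,
$$\|T_e\|\le e^{o(R)},\qquad\Lambda_eT_e\to-s_e\,cc^\top/\chi. \tag{7}$$

**Step 3. A sum over paths.** We use a multiple-scattering expansion, as in [20]. For $e=\{a,b\}$ define
$$\Sigma_e(s)=1+\frac1{k(Rp_a,Rp_b)}\sum_{\ell\ge1}\ \sum_{e_1,\dots,e_\ell}k(Rp_a,Q_{e_1})\,T_{e_1}\,k(Q_{e_1},Q_{e_2})\cdots T_{e_\ell}\,k(Q_{e_\ell},Rp_b),$$
where consecutive indices are distinct.

The *excess* of a term is the length of the path $p_a,z_{e_1},\dots,z_{e_\ell},p_b$ minus $|p_a-p_b|$. By (5) and (7), the term contributes at most $\exp(-R\cdot\text{excess}+\ell\cdot o(R))$ in modulus, where the $o(R)$ does not depend on the path.

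Apart from $p_a,z_e,p_b$, every path visits a point off the segment, and so has positive excess. The lengths also grow at least linearly in $\ell$. These paths therefore have excess at least $\delta\ell$, for some $\delta>0$. There are at most $\binom r2^\ell$ paths for each $\ell$. For large $R$ the series thus converges uniformly, and these paths contribute $o(1)$ in total.

For the remaining path, (5) gives
$$\frac{k(Rp_a,Q_e)}{k(Rp_a,o_e)}\to\big(e^{-\langle q,\omega\rangle}\big)_{q\in Q_0},\qquad\frac{k(Q_e,Rp_b)}{k(o_e,Rp_b)}\to\big(e^{\langle q,\omega\rangle}\big)_{q\in Q_0}.$$
Together with (7), this yields $\Sigma_e(s)=1-s_e+o(1)$ uniformly.

Hence $s\mapsto s+\Sigma(s)$ maps the real cube $\prod_e[1/2,3/2]$ into itself. By Brouwer's theorem, $\Sigma$ has a zero $s$ in this cube, which we fix. Since $\Sigma$ is holomorphic on the polydisc, Cauchy's estimates show that its derivative at this zero is $-I+o(1)$.

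**Step 4. Each $T_e$ comes from an admissible weight.** If $\nu>1/2$, then $\sigma_e\to0$. If $\nu<1/2$, then $\sigma_e>0$. In both cases Step 1 applies.

If $\nu=1/2$, then $\sigma_e=-s_e$, and we must show that $s_e<1$. For $e'\ne e$, let $\delta_{e,e'}$ be the excess of $p_a,z_{e'},p_b$. Since $r\ge3$, such pairs $e'$ exist; let $\delta_e=\min_{e'\ne e}\delta_{e,e'}$.

A path with $\ell\ge2$ visits two distinct points $z_{e'},z_{e''}$ with $e'\ne e$. Neither $p_a$ nor $p_b$ is collinear with these two, so its excess is strictly larger than $\delta_{e,e'}\ge\delta_e$. As in Step 3, all such paths together contribute $o(e^{-R\delta_e})$. Since $\kappa(x)=e^{-x}$ exactly,
$$0=\Sigma_e(s)=1-s_e-\sum_{e'\ne e}s_{e'}e^{-R\delta_{e,e'}}+o(e^{-R\delta_e}).$$
As $s_{e'}\ge1/2$, this gives $s_e<1$ for large $R$.

**Step 5. Conclusion.** Let $t\in\mathbb R^Q$ collect the weights from Step 4. Write $K_Q=K_0+E$, where $K_0$ is the block-diagonal part, and let $\mathbf T$ be block diagonal with blocks $T_e$. Then
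$$I-D_tK_Q=(I-D_tK_0)(I-\mathbf TE),$$
and $\|E\|$ is exponentially small in $R$.

On each cluster, move the weight linearly from $0$ to $t^0$, and then move $\sigma$ from $0$ to $\sigma_e$. Along this deformation each block is admissible and $\|\mathbf T\|\le e^{o(R)}$. So both factors stay invertible, and the operator $S$ stays invertible. It starts at $I$, so it stays positive definite. Thus $t$ is admissible.

The factorization gives $T(t)=\sum_{\ell\ge0}(\mathbf TE)^\ell\mathbf T$. By (2),
$$k_t(Rp_a,Rp_b)=k(Rp_a,Rp_b)\,\Sigma_e(s),$$
and this identity also holds for nearby real $s$. At the chosen zero it gives (S1). The weight $t$ is a smooth function of $s$, and the derivative of $\Sigma$ is invertible. By the chain rule, the derivative of $(k_t(p,p'))_{\{p,p'\}}$ with respect to $t$ is surjective, which is (S2). ∎

### B.7 Proof of Theorem 2

The upper bounds are parts (a)–(c) of Theorem 1. The lower bounds follow from Lemma 1, applied to the following screens.

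- Case (i): Proposition 3 with $r=\rho(n)$.
- Case (ii): a single point.
- Cases (iii) and (iv): Proposition 4 with $r=\min(m,\rho(n))$ and $r=\rho(n)$, respectively.
- Cases (v) and (vi): Proposition 5 with $r=\rho(n)$, which is at least $3$ when $n\ge6$.
- Case (vii): Proposition 5 with $r=\max(1,\lfloor\sqrt{n/N_\nu}\rfloor)$, for which $r+N_\nu\binom r2\le n$. ∎

### B.8 Proof of Theorem 3

Let $(x_i)_{i\ge1}$ be dense in the interval. For each $n$, apply the construction of B.2(b) to $\Pi A\Pi$. It gives $g_1^n,\dots,g_m^n\in\mathcal H$ with
$$\sum_j\|g_j^n\|^2\le\operatorname{Tr}A,\qquad\sum_jg_j^n(x_i)^2=f_A(x_i)\quad(i\le n).$$
Extract a weakly convergent subsequence in $\mathcal H^m$. Its limit satisfies the same norm bound. Weak convergence implies pointwise convergence, so $\sum_jg_j^2=f_A$ at every $x_i$, and hence everywhere by continuity.

For sharpness, take the operator $A_0$ of Lemma 1 associated with an $m$-screen. Any $A\succeq0$ with $f_A=f_{A_0}$ and $\operatorname{Tr}A\le\operatorname{Tr}A_0$ solves the same least-squares problem. So it equals $A_0$ and has rank $m$. ∎

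### B.9 Proof of Proposition 2

At a local minimizer, let $z_i=f_A(x_i)$ and $\alpha=-\nabla L(z)/\lambda$. Stationarity gives $S_\alpha g_j=0$ for all $j$. By (6), the $m+1$ vectors $g_j$ are linearly dependent. Orthogonal recombinations of the $g_j$ preserve $A$ and local minimality, so we may assume $g_{m+1}=0$.

Replacing $g_{m+1}$ by $\varepsilon h$, with $h\in\mathcal H_n$, changes the objective by $\lambda\varepsilon^2h^\top S_\alpha h+o(\varepsilon^2)$. Hence $S_\alpha\succeq0$. Together with $S_\alpha A=0$, this is the optimality condition for the convex problem (1). ∎

## C An auxiliary construction for rough kernels

**Lemma 3.** *For $0<\nu<1/2$, the Matérn kernel on $\mathbb R^2$ has a relay with $\chi<0$.*

**Proof.**

**Step 1. A positive off-diagonal entry of an inverse kernel matrix.** The Sobolev order is $s=\nu+1\in(1,2)$. By scaling, $\xi^s$ is a positive constant times $\int_0^\infty(e^{-\tau\xi}-1+\tau\xi)\tau^{-1-s}d\tau$. Let $u,v$ be smooth, non-negative and non-zero, with disjoint compact supports. The local terms vanish, so for some $c>0$,
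$$\langle u,v\rangle_{\mathcal H}=c\int_0^\infty e^{-\tau}\langle u,e^{\tau\Delta}v\rangle_{L^2}\frac{d\tau}{\tau^{1+s}}>0 .$$

The projections of $u$ and $v$ onto $\operatorname{span}\{\phi(q):q\in Q_0\}$ have inner product $u(Q_0)^\top K_{Q_0}^{-1}v(Q_0)$. This converges to $\langle u,v\rangle_{\mathcal H}$ as $Q_0$ increases to a dense set. Since $uv=0$, some finite $Q_0$ contains points $a\ne b$ with $(K_{Q_0}^{-1})_{ab}>0$. After a small perturbation of $Q_0$, we may also assume that $(a,b)$ is the only ordered pair of its points with difference $a-b$.

**Step 2. A change of sign.** For $\eta\ge0$, let $t_\eta$ equal $0$ at $a,b$ and $-\eta$ on the rest of $Q_0$. This weight is admissible, and
$$k_{t_\eta}(Q_0,Q_0)=(K_{Q_0}^{-1}-D_{t_\eta})^{-1}.$$
As $\eta\to\infty$, the $\{a,b\}$ block of this matrix tends to the inverse of the $\{a,b\}$ block of $K_{Q_0}^{-1}$. So $k_{t_\eta}(a,b)<0$ for large $\eta$, whereas $k(a,b)>0$. By analyticity, there is $\eta_*>0$ such that $k_{t_\eta}(a,b)$ takes both signs in every neighborhood of $\eta_*$.

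**Step 3. The direction.** Let $c^a,c^b$ be the coefficients of $k_{t_\eta}(a,\cdot)$ and $k_{t_\eta}(b,\cdot)$ in the basis $(k(q,\cdot))_{q\in Q_0}$. Let $F_a,F_b$ be the corresponding exponential sums. Since $t_\eta$ vanishes at $a$ and $b$, we have $c^a_a=c^b_b=1$ and $c^a_b=c^b_a=0$. Hence the exponential sum
$$G(\omega)=F_a(\omega)F_b(-\omega)-F_b(\omega)F_a(-\omega)$$
contains $e^{\langle a-b,\omega\rangle}$ with coefficient $1$.

Finitely many functions $e^{\langle x,\omega\rangle}$ with distinct $x\in\mathbb R^2$ are linearly independent on the unit circle. To see this, write $\omega(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and choose $\vartheta_0$ such that the numbers $\langle x,\omega(\vartheta_0)\rangle$ are distinct. A linear relation extends analytically to $\vartheta=\vartheta_0+i\tau$. There the functions have moduli $e^{\langle x,\omega(\vartheta_0)\rangle\cosh\tau}$, so one term of a non-trivial relation dominates the others as $\tau\to\infty$, which is impossible.

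We can therefore fix a unit vector $\omega$ with $G(\omega)\ne0$ at $\eta=\eta_*$.

**Step 4. The relay.** At $\eta_*$, the vectors $(F_a(\omega),F_a(-\omega))$ and $(F_b(\omega),F_b(-\omega))$ form a basis of $\mathbb R^2$. So there is $\gamma\ne0$ such that $F=F_a+\gamma F_b$ satisfies $F(\omega)F(-\omega)<0$. Move $\eta$ slightly, so that this inequality persists and $k_{t_\eta}(a,b)$ has the sign of $\gamma$.

Apply (4) at the point $b$ with $\sigma=\gamma/k_{t_\eta}(a,b)>0$. The resulting admissible weight $t^0$ satisfies
$$k_{t^0}(a,\cdot)=k_{t_\eta}(a,\cdot)+\gamma\,k_{t_\eta}(b,\cdot).$$
Hence $(Q_0,t^0,a,\omega)$ is a relay with $\chi<0$. ∎
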